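\documentclass[onecolumn,conference]{IEEEtran}
\usepackage{amsmath,amssymb,bm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}

\title{Sufficient Statistic Memory AMP with Skipped Iterations:\\
The Exact Number of Column Reads}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In sufficient statistic memory approximate message passing (SS-MAMP), the newest message contains all the information of the earlier ones. An entry of the signal can therefore skip many iterations and catch up with one inner product. This paper asks how much work can be skipped. For IID Gaussian matrices, we show that the least number of column reads needed for a given error is the value of a scalar sampling problem for Brownian motion. A scheduled SS-MAMP attains this value, and no adaptive algorithm with a bounded number of rounds does better. We solve the scalar problem in the two regimes where AMP needs many iterations. At a stable fixed point, we obtain the optimal convergence rate per read. At the algorithmic threshold of an $M\times N$ system, the $N$ reads of an AMP iteration can be replaced by $(1-\sigma^2\gamma_c)^2M/2$ reads, and by no fewer. Here $\sigma^2$ is the noise variance and $\gamma_c$ is the critical signal-to-noise ratio. Schedules that ignore the data save only a factor of two, whereas the optimal saving is unbounded for sparse signals.
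\end{abstract}

\section{Introduction}
Consider the recovery of an IID vector $\bm x\in\mathbb R^N$ from $\bm y=\bm A\bm x+\bm n$, where $\bm A\in\mathbb R^{M\times N}$ and $\bm n$ are Gaussian and $M/N\to\delta$. An iterative algorithm spends nearly all of its time on the columns $\bm a_1,\dots,\bm a_N$ of $\bm A$. To update entry $i$, it takes an inner product with $\bm a_i$ and subtracts a multiple of $\bm a_i$ from a residual. We call this a \emph{column read}. This paper determines how many column reads are needed to reach a given mean square error (MSE).

\subsection{Background}
Approximate message passing (AMP) \cite{DMM} reads every column in every iteration, and its MSE follows a scalar state evolution (SE) \cite{BM}. With the Bayes denoiser, AMP has the smallest error among general first order methods that use the same number of full matrix-vector products \cite{CMW,MW}.

Memory AMP (MAMP) \cite{MAMP} lets each processor use all earlier messages. Takeuchi \cite{Tak} interpreted its optimal damping as the computation of a sufficient statistic. Liu, Huang and Kurkoski \cite{SS} then defined SS-MAMP and identified sufficiency with \emph{L-banded} covariance matrices, whose $(j,k)$ entry depends only on $\max(j,k)$.

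\subsection{Motivation and Related Works}
In \cite{SS}, sufficiency is used to prove convergence of the SE and to show that a Bayes denoiser gains nothing from old messages. It has a further consequence: an entry loses nothing if its old messages were never computed. Skipping is not free, because a stale estimate interferes with the other entries. This leads to the following question. \emph{Which entries should skip which iterations, and what is the least total work?}

Partial updates have been studied before. Swept AMP \cite{Swept} updates one entry at a time. Exact dynamics are known for random sequential updates \cite{CO,CLO} and for the partial updates of linear operator AMP \cite{OpAMP}. These analyses concern update patterns chosen independently of the data. For LDPC codes, serial schedules roughly halve the number of iterations \cite{SLG}. Data-dependent schedules, such as residual belief propagation \cite{RBP}, are used as heuristics. We know of no earlier result that identifies the best data-dependent schedule for AMP. The lower bounds of \cite{CMW,MW} count full products, so they do not settle the question.

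\subsection{Contributions}
We construct a scheduled SS-MAMP in which each entry decides from its own messages when it is read next. It has the following properties.
\begin{itemize}
\item Its covariance matrices remain L-banded, and its Onsager terms are explicit (Theorem \ref{th:se}).
\item It attains the optimal tradeoff between reads and MSE. The converse covers all measurable adaptive algorithms with a bounded number of rounds, with no separability or Lipschitz condition (Theorem \ref{th:opt}).
\end{itemize}
We then compute the optimal tradeoff to first order in two regimes.
\begin{itemize}
\item At a stable fixed point, we find the optimal convergence rate per read. It is strictly better than that of every data-independent schedule (Theorem \ref{th:stable}).
\item At the threshold, it is optimal to read each entry at a rate proportional to its posterior variance. This takes at most $M/2$ reads per equivalent AMP iteration, whatever the prior (Theorem \ref{th:thr}).
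\end{itemize}
The converse uses Gaussian conditioning \cite{Bol,BM}, orthogonalization of the queries \cite{MW}, and the principle that a Gibbs measure depending on few averages is close to a mixture of product measures \cite{Austin}. Sampling a martingale in proportion to its volatility is familiar from the discretization of stochastic integrals \cite{Fuk}.

\subsection{Notation}
For an orthogonal projection $\bm P$, we write $\bm P^\perp=\bm I-\bm P$. Limits of random quantities as $N\to\infty$ are in probability. For positive quantities, $a\sim b$ means $a/b\to1$. Logarithms are natural.

\section{Preliminaries}
We state the model and the cost measure, and then recall the SE of AMP with memory.

\subsection{Problem Formulation}
The following assumptions hold throughout.
\begin{assumption}
The entries of $\bm x$ are IID copies of $X$, whose law $P_X$ satisfies $\E X=0$, $\E X^2=1$ and $|X|\le\kappa$.
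\end{assumption}
\begin{assumption}
The entries of $\bm A$ are IID $\mathcal N(0,1/M)$, and those of $\bm n$ are IID $\mathcal N(0,\sigma^2)$ with $\sigma>0$. Moreover, $\bm A,\bm x,\bm n$ are independent and $M/N\to\delta\in(0,\infty)$.
\end{assumption}

\begin{definition}[$K$-Round Algorithm]\label{def:alg}
The algorithm starts with $\bm y$ and an independent random seed. In round $k=1,\dots,K$, it
\begin{enumerate}[(i)]
\item chooses $\bm u_k\in\mathbb R^N$ and receives $\bm A\bm u_k$;
\item chooses $\bm z_k\in\mathbb R^M$ and $S_k\subset\{1,\dots,N\}$, and receives $\bm a_i^\T\bm z_j$ for all $i\in S_k$ and $j\le k$.
\end{enumerate}
It then outputs $\hat{\bm x}$. Every choice is an arbitrary measurable function of what is known at that time. The number of reads is $\sum_k|S_k|$, and the MSE is $\|\hat{\bm x}-\bm x\|^2/N$.
\end{definition}

The number $K$ is arbitrary but independent of $N$. Step (i) is not charged, which only strengthens the converse. Some limit on $K$ is then necessary, since $N$ such products reveal $\bm A$.

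\subsection{Memory AMP}
We write the memory through Onsager terms, rather than through the orthogonalized processors of \cite{SS}. Starting with $\hat{\bm x}_0=\bm 0$ and $\bm z_1=\bm y$, let
\begin{equation}\label{eq:amp}
\bm r_k=\hat{\bm x}_{k-1}+\bm A^\T\bm z_k,\qquad
\hat{\bm x}_k=f_k(\bm r_1,\dots,\bm r_k,\bm\omega),\qquad
\bm z_{k+1}=\bm y-\bm A\hat{\bm x}_k+\sum_{j\le k}b_{k,j}\bm z_j .
\end{equation}
Here $f_k$ acts entrywise, and each entry has its own independent seed $\omega$, uniform on $[0,1]^K$.

Let $(Z_1,\dots,Z_K)$ be $\mathcal N(\bm 0,\bm\Sigma)$ and independent of $(X,\omega)$. Put $\Phi_0=0$ and $\Phi_k=f_k(X+Z_1,\dots,X+Z_k,\omega)$. The covariances and the coefficients are defined recursively by
\begin{equation}\label{eq:se}
\Sigma_{jk}=\sigma^2+\tfrac1\delta\E[(\Phi_{j-1}-X)(\Phi_{k-1}-X)],\qquad
\sum_{i\le k}\Sigma_{ji}b_{k,i}=\tfrac1\delta\E[Z_j\Phi_k]\quad(j\le k).
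\end{equation}

\begin{lemma}[State Evolution]\label{lem:se}
Suppose that each $f_k$ is bounded and continuous Lebesgue-almost everywhere, and that $\bm\Sigma$ is invertible. Then the empirical law of the rows of $(\bm x,\bm\omega,\bm r_1,\dots,\bm r_K)$ converges weakly to the law of $(X,\omega,X+Z_1,\dots,X+Z_K)$.
\end{lemma}
\begin{IEEEproof}
For smooth $f_k$ with bounded derivatives, Stein's lemma gives $b_{k,j}=\E[\partial_jf_k]/\delta$, and the statement is the standard SE with memory \cite{JM,CMW}. Appendix \ref{app:se} gives the extension.
\end{IEEEproof}

\section{Sufficient Statistic and Visit Schedules}
This section describes the problem faced by a single entry.

\subsection{Sufficient Statistic}
Let $B$ be a standard Brownian motion and $\omega$ a sequence of uniform variables, all independent of each other and of $X$. Put
\[
Y(\gamma)=\gamma X+B(\gamma),\qquad \cF_\gamma=\sigma\big(\omega,\,Y(s):s\le\gamma\big).
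\]
For increasing positive levels $\gamma_k$, the errors $Y(\gamma_k)/\gamma_k-X$ have the L-banded covariance $1/\gamma_{\max(j,k)}$. Thus $Y$ interpolates the messages of an SS-MAMP.

Let $\eta(y,\gamma)$ and $v(y,\gamma)$ be the mean and variance of the law proportional to $e^{xy-\gamma x^2/2}P_X(dx)$. Put $\hat X_\gamma=\eta(Y(\gamma),\gamma)$, $V_\gamma=v(Y(\gamma),\gamma)$ and $m(\gamma)=\E V_\gamma$. The process $V$ is continuous and takes values in $(0,\kappa^2]$. We use two standard facts of filtering theory \cite{LS}.

\begin{lemma}[Sufficient Statistic at a Stopping Time]\label{lem:filter}
For a bounded stopping time $\ell$, the law of $X$ given $\cF_\ell$ is proportional to $e^{xY(\ell)-\ell x^2/2}P_X(dx)$. Moreover, $V_\gamma+\int_0^\gamma V_s^2ds$ is a martingale. In particular, $m'(\gamma)=-\E V_\gamma^2$.
\end{lemma}

\subsection{Visit Schedules}
Define
\[
\Gamma(D)=\frac1{\sigma^2+D/\delta},\qquad
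\psi(\gamma)=\Gamma^{-1}(\gamma)=\delta\Big(\frac1\gamma-\sigma^2\Big),\qquad g=\psi-m .
\]

\begin{definition}[Schedule]\label{def:sch}
A schedule consists of deterministic levels $0=\gamma_0\le\dots\le\gamma_K$ and random decisions $\xi_1,\dots,\xi_K\in\{0,1\}$. Starting with $\ell_0=0$, the decision $\xi_k$ must be $\cF_{\ell_{k-1}}$-measurable. If $\xi_k=1$ (a \emph{visit}), then $\ell_k=\gamma_k$. Otherwise $\ell_k=\ell_{k-1}$. The cost is $\E\sum_k\xi_k$, and the errors are $D_k=\E V_{\ell_k}$. The schedule is \emph{admissible} if
\begin{equation}\label{eq:adm}
\gamma_k\le\Gamma(D_{k-1}),\qquad 1\le k\le K.
\end{equation}
It is \emph{oblivious} if the decisions depend only on $\omega$. Round $k$ is \emph{full} if $\xi_k\equiv1$.
\end{definition}

By induction, each $\ell_k$ is a stopping time, since it is $\cF_{\ell_{k-1}}$-measurable and at least $\ell_{k-1}$. Let
\begin{equation}\label{eq:C}
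C(D)=\inf\{\text{cost of an admissible schedule with }D_K\le D\},
\end{equation}
and let $C_{\rm obl}(D)$ be the infimum over oblivious schedules. Bayes AMP corresponds to full rounds with $\gamma_{k+1}=\Gamma(m(\gamma_k))$. We write $C_{\rm AMP}(D)$ for the number of its iterations needed to reach $D$.

The next lemma shows that $g$ is the available budget for staleness.

\begin{lemma}\label{lem:stale}
The $k$th condition in \eqref{eq:adm} is equivalent to
\begin{equation}\label{eq:stale}
\E\int_{\ell_{k-1}}^{\gamma}V_s^2\,ds\le g(\gamma)
\end{equation}
at $\gamma=\gamma_k$, and it implies \eqref{eq:stale} for all $\gamma\in[\gamma_{k-1},\gamma_k]$.
\end{lemma}
\begin{IEEEproof}
By Lemma \ref{lem:filter} and optional stopping, the left side equals $D_{k-1}-m(\gamma)$. So \eqref{eq:stale} says that $D_{k-1}\le\psi(\gamma)$, and $\psi$ is decreasing.
\end{IEEEproof}

A schedule is \emph{regular} if \eqref{eq:adm} holds with equality, the levels increase strictly, and
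\begin{equation}\label{eq:rule}
\xi_k=\mathbf 1\big\{\omega_k\le\pi_k\big((\xi_j,\,\xi_jY(\gamma_j))_{j<k}\big)\big\}
\end{equation}
for continuous functions $\pi_k$. A regular schedule never looks at a skipped message. By sufficiency, this restriction costs nothing.

\begin{lemma}[Skipped Messages Are Useless]\label{lem:reg}
For every admissible schedule and every $\epsilon>0$, there is a regular schedule whose cost and final error are larger by at most $\epsilon$.
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{app:reg}.
\end{IEEEproof}

\section{Scheduled SS-MAMP}
We now turn a schedule into an algorithm, prove that such algorithms are optimal, and construct the best schedules.

\subsection{Definition and Properties of Scheduled SS-MAMP}

\begin{definition}[Scheduled SS-MAMP]
Fix a regular schedule, and start with $\hat{\bm x}_0=\bm 0$ and $\bm z_1=\bm y$. In round $k$, entry $i$ applies \eqref{eq:rule} with $\gamma_jr_{j,i}$ in place of $Y(\gamma_j)$. Let $S_k$ be the set of entries that choose a visit. For $i\in S_k$, compute
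\[
r_{k,i}=\hat x_{k-1,i}+\bm a_i^\T\bm z_k,\qquad \hat x_{k,i}=\eta(\gamma_kr_{k,i},\gamma_k).
\]
The other entries keep their estimates. Then set
\begin{equation}\label{eq:ons}
\bm z_{k+1}=\bm y-\bm A\hat{\bm x}_k+\sum_{j\le k}b_{k,j}\bm z_j,\qquad
b_{k,j}=\frac{\gamma_j}{\delta}\,\E\big[V_{\ell_k}\mathbf 1\{\ell_k=\gamma_j\}\big].
\end{equation}
\end{definition}

The product $\bm A\hat{\bm x}_k$ is updated using only the columns in $S_k$. Hence the algorithm takes $4M$ arithmetic operations per read, as AMP does, plus $O(N)$ scalar operations in total.

\begin{theorem}[State Evolution of Scheduled SS-MAMP]\label{th:se}
The number of reads divided by $N$ converges to the cost of the schedule, and
\[
\tfrac1N(\hat{\bm x}_j-\bm x)^\T(\hat{\bm x}_k-\bm x)\to D_{\max(j,k)} .
\]
The messages $\bm r_k=\hat{\bm x}_{k-1}+\bm A^\T\bm z_k$, including their uncomputed entries, satisfy Lemma \ref{lem:se} with $\Sigma_{jk}=1/\gamma_{\max(j,k)}$. Thus both covariance matrices are L-banded.
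\end{theorem}
\begin{IEEEproof}
The algorithm has the form \eqref{eq:amp}. The functions $f_k$ and the decisions are bounded and almost everywhere continuous. It remains to verify \eqref{eq:se}.

Suppose that the leading $k\times k$ block of $\bm\Sigma$ is as claimed. We may then take $Z_j=B(\gamma_j)/\gamma_j$, so that $\Phi_j=\hat X_{\ell_j}$ for $j\le k$. These are conditional means given increasing $\sigma$-fields. Hence $\E[(\Phi_j-X)(\Phi_k-X)]=D_k$, and $\Sigma_{j,k+1}=1/\gamma_{k+1}$ for $j\le k+1$.

Next, $B$ is a martingale for the filtration $\cF_\gamma\vee\sigma(X)$. With $s=\min(\gamma_j,\ell_k)$, it follows that
\[
\gamma_j\E[Z_j\Phi_k]=\E[B(s)(\Phi_k-X)]=\E[(Y(s)-sX)(\Phi_k-X)]=\E[sV_{\ell_k}].
\]
Since $\min(\gamma_i,\gamma_j)/\gamma_j=\Sigma_{ji}\gamma_i$, the coefficients in \eqref{eq:ons} solve \eqref{eq:se}. Finally, $\bm\Sigma$ is invertible because the levels are distinct, and Lemma \ref{lem:se} applies.
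\end{IEEEproof}

\subsection{Optimality of Scheduled SS-MAMP}

\begin{theorem}[Exact Number of Reads]\label{th:opt}
Let $C(D)$ be given by \eqref{eq:C}.
\begin{enumerate}[(a)]
\item If $C(D)<\infty$ and $\epsilon>0$, some scheduled SS-MAMP makes at most $(C(D)+\epsilon)N$ reads and has MSE at most $D+\epsilon$, with probability tending to one.
\item Let $C<C(D)$. For every $K$ and every sequence of $K$-round algorithms, the probability of making at most $CN$ reads and having MSE at most $D$ tends to zero.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Part (a) follows from Lemma \ref{lem:reg} and Theorem \ref{th:se}. For part (b), see Appendix \ref{app:conv}.
\end{IEEEproof}

\subsection{Optimal Schedule Construction}
Many reads are needed only where $g$ is small. Indeed, on an interval where $g\ge g_0>0$, Lemma \ref{lem:stale} shows that
\begin{equation}\label{eq:easy}
\text{full rounds whose levels are at most $g_0/\kappa^4$ apart are admissible.}
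\end{equation}
The next lemma treats the remaining intervals. For $\beta\in\mathbb R$ and $w>0$, let
\[
F_\beta(h)=\int_0^h(h-u)e^{\beta u}du,\qquad \varphi_\beta(w)=\inf_{h>0}\frac{1+wF_\beta(h)}{h}.
\]
For $\beta\ge0$, the unique minimizer $h_\beta(w)$ solves $w\,(hF_\beta'(h)-F_\beta(h))=1$. It decreases strictly and continuously from $\infty$ to $0$ as $w$ grows.

\begin{lemma}[Cost of a Window]\label{lem:win}
Fix $\gamma^\circ>0$ and $\beta\ge0$, and put $V=V_{\gamma^\circ}$. There is a unique $\lambda>0$ such that $h=h_\beta(\lambda V^2)$ satisfies
\begin{equation}\label{eq:budget}
\E[V^2F_\beta(h)/h]=1 .
\end{equation}
Let $c=\E[1/h]$. For every $\epsilon>0$, there is $\theta>0$, independent of $\delta$, with the following property. Suppose that $g>0$ and $|g'+\beta|\le\theta$ on $[s_0,s_1]\subset[\gamma^\circ-\theta,\gamma^\circ+\theta]$, and put $T=\int_{s_0}^{s_1}d\gamma/g$.
\begin{enumerate}[(a)]
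\item Every admissible schedule with $\gamma_K\ge s_1$ makes on average at least $(c-\epsilon)T-1$ visits at levels in $(s_0,s_1)$.
\item An admissible schedule ending with a full round at $s_0$ can be extended to one ending with a full round at $s_1$, at an extra cost of at most $(c+\epsilon)T+1$.
\end{enumerate}
The same holds for oblivious schedules, with $V^2$ replaced by the constant $\E V^2$.
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{app:win}.
\end{IEEEproof}

We first apply the lemma at the AMP fixed point. Let $\gamma_*$ be the smallest positive zero of $g$, and put
\[
D_*=m(\gamma_*),\qquad W=\gamma_*^2V_{\gamma_*}^2/\delta,\qquad \rho=\E W .
\]
The number $\rho$ is the derivative of $\Gamma\circ m$ at $\gamma_*$. So if $\rho<1$, then $C_{\rm AMP}(D_*+\varepsilon)\sim\log(1/\varepsilon)/\log(1/\rho)$ as $\varepsilon\downarrow0$.

\begin{theorem}[Optimal Convergence Rate]\label{th:stable}
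Suppose that $\rho<1$. There is a unique $\nu>0$ for which the positive solution $H$ of $(H-1)e^H+1=\nu/W$ satisfies $\E[W(e^H-1)/H]=1$. Let $H_0>0$ solve $\rho(e^{H_0}-1)/H_0=1$. As $\varepsilon\downarrow0$,
\[
C(D_*+\varepsilon)\sim\E\Big[\frac1H\Big]\log\frac1\varepsilon,\qquad
C_{\rm obl}(D_*+\varepsilon)\sim\frac1{H_0}\log\frac1\varepsilon .
\]
Moreover, $\E[1/H]<1/H_0<1/\log(1/\rho)$.
\end{theorem}
\begin{IEEEproof}
Take $\gamma^\circ=\gamma_*$ and $\beta=-g'(\gamma_*)=(1-\rho)\delta/\gamma_*^2$. Define $s_1$ by $m(s_1)=D_*+\varepsilon$, and fix $s_0<\gamma_*$ close to $\gamma_*$. Then $\gamma_*-s_1$ is of order $\varepsilon$, so $T\sim\beta^{-1}\log(1/\varepsilon)$.

Since $D_K\ge m(\gamma_K)$, reaching the target requires $\gamma_K\ge s_1$. A full round at $s_1$ suffices. By \eqref{eq:easy}, reaching $s_0$ costs $O(1)$. Lemma \ref{lem:win} therefore gives $C(D_*+\varepsilon)\sim cT$. The substitution $H=\beta h$ turns the equation for $h_\beta$ and \eqref{eq:budget} into the stated equations. The oblivious case is identical.

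The constant $H_0/\beta$ also satisfies \eqref{eq:budget}, while $h$ is the unique pointwise minimizer of $(1+\lambda V^2F_\beta(h))/h$. This minimizer is not constant, because $v(y,\gamma_*)$ is positive and tends to $0$ as $y\to\infty$. Taking expectations gives the first inequality. The second follows from $(e^{H_0}-1)/H_0<e^{H_0}$.
\end{IEEEproof}

We next turn to the threshold. Fix a target $D=m(\bar\gamma)$ with $0<\bar\gamma<\sigma^{-2}$, and let
\[
\Theta(\gamma)=\frac{\gamma\, m(\gamma)}{1-\sigma^2\gamma},\qquad \delta_c=\max_{0\le\gamma\le\bar\gamma}\Theta(\gamma).
\]
Since $g=(\delta-\Theta)(1/\gamma-\sigma^2)$, AMP reaches $D$ if and only if $\delta>\delta_c$.

\begin{theorem}[Optimal Cost at the Threshold]\label{th:thr}
Suppose that $\Theta(\bar\gamma)<\delta_c$. As $\delta\downarrow\delta_c$,
\begin{equation}\label{eq:thr}
C(D)\sim\frac12\int_0^{\bar\gamma}\frac{(\E V_\gamma)^2}{g(\gamma)}\,d\gamma,\qquad
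2C_{\rm obl}(D)\sim C_{\rm AMP}(D)\sim\int_0^{\bar\gamma}\frac{\E V_\gamma^2}{g(\gamma)}\,d\gamma .
\end{equation}
If $\Theta$ has a unique maximizer $\gamma_c$ in $[0,\bar\gamma]$, then
\begin{equation}\label{eq:ratio}
\frac{C(D)}{C_{\rm AMP}(D)}\to\frac{\delta_c}{2}\,(1-\sigma^2\gamma_c)^2 .
\end{equation}
In all cases, the upper limit of this ratio is at most $\delta_c/2$. For discrete $X$, it is also at most the entropy of $X$.
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:thr}.
\end{IEEEproof}

\begin{remark}
At the threshold, $\beta=0$ and the optimal period is $h=2/(V\,\E V)$. So an entry is read at a rate proportional to its posterior variance. For a finite alphabet, $\gamma m(\gamma)\to0$ as $\gamma\to\infty$. Hence the hypothesis of Theorem \ref{th:thr} holds for every small $D$ once $\sigma$ is small enough. The entropy bound then shows that the saving over AMP, and over every oblivious schedule, is unbounded for sparse signals.
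\end{remark}

\section{Conclusion}
Sufficiency lets an entry of SS-MAMP skip iterations without losing information. For Gaussian matrices, the best use of this freedom is given by the scalar problem \eqref{eq:C}, and no algorithm with a bounded number of rounds reads fewer columns. Bayes AMP is optimal per full matrix-vector product. At the threshold, however, it reads $N$ columns where fewer than $M/2$ are needed. General right-unitarily-invariant matrices, and numbers of rounds that grow with $N$, are not covered here.

\appendices

\section{Proof of Lemma \ref{lem:se}}\label{app:se}
Choose uniformly bounded smooth functions $f_k^p$ with bounded derivatives, such that $f_k^p\to f_k$ almost everywhere as $p\to\infty$. Nondegenerate Gaussian laws depend continuously on their covariance in total variation. By induction, the parameters \eqref{eq:se} of the $p$th recursion converge to those of the original one.

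Run both recursions on the same data. Call two vectors close if their mean square difference vanishes as $N\to\infty$ and then $p\to\infty$. Suppose that all iterates up to $\bm r_k$ are close to their counterparts. Then the claimed convergence holds up to index $k$. For fixed $q$, write
\[
f_k(\bm r)-f_k^p(\bm r^p)=(f_k-f_k^q)(\bm r)+\big(f_k^q(\bm r)-f_k^q(\bm r^p)\big)+(f_k^q-f_k^p)(\bm r^p).
\]
The middle term is close to zero because $f_k^q$ is Lipschitz. The mean squares of the other two terms tend to $\E(f_k-f_k^q)^2$; for the first term this uses almost everywhere continuity. Letting $q\to\infty$ shows that $\hat{\bm x}_k$ is close to $\hat{\bm x}_k^p$. Since $\|\bm A\|=O_P(1)$, the same holds for $\bm z_{k+1}$ and $\bm r_{k+1}$. This completes the induction.

\section{Proof of Lemma \ref{lem:reg}}\label{app:reg}
Delete the rounds in which $\xi_k=0$ almost surely. Keep the path $Y$ and the decisions, and replace the levels successively by $\gamma_k'=\Gamma(D'_{k-1})$. If $\gamma_j'\ge\gamma_j$ for $j\le k$, then $\ell_k'\ge\ell_k$. So $\xi_{k+1}$ remains measurable, $D_k'\le D_k$, and $\gamma'_{k+1}\ge\gamma_{k+1}$. Since $V>0$, the inequality $\gamma_k'>\gamma_{k-1}'$ gives $D_k'<D_{k-1}'$, and hence $\gamma'_{k+1}>\gamma'_k$. We may thus assume strictly increasing levels and equality in \eqref{eq:adm}.

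Let $O_k=(\xi_j,\xi_jY(\gamma_j))_{j\le k}$ and $\pi_k=\Pr(\xi_k=1\mid O_{k-1})$. By Lemma \ref{lem:filter}, $X$ is independent of $\cF_{\ell_{k-1}}$ given $O_{k-1}$. Given $X$ and $\cF_{\ell_{k-1}}$, the increment of $Y$ up to the next visit has its usual Gaussian law. Hence the rule \eqref{eq:rule} with these $\pi_k$ reproduces the law of $(X,O_K)$, and with it the cost and all the errors.

Finally, for each pattern of visits, approximate $\pi_k$ almost everywhere by continuous $[0,1]$-valued functions, and recompute the levels. The density of $O_k$ given $X$ is a product of Gaussian kernels and factors $\pi_j$ or $1-\pi_j$. If the first $k$ levels converge, Scheff\'e's lemma shows that the law of $(X,O_k)$ converges in total variation. Then $D_k$ and the next level converge as well. By induction, so do the cost and $D_K$.

\section{Proof of Theorem \ref{th:opt}(b)}\label{app:conv}
We show that the history of a typical entry converges to an admissible schedule.

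Clip the output to $[-\kappa,\kappa]^N$. Apply Gram--Schmidt to replace the $\bm u_k$ and the $\bm z_k$ by orthonormal sequences $\bm p_k$ and $\bm q_k$, adding an arbitrary new direction whenever a query is dependent. This loses no information. Put
\[
\bm G_j=\sqrt M\,\bm A^\T\bm q_j,\qquad \alpha_j=\frac{\bm q_j^\T\bm n}{\sigma^2\sqrt M}.
\]

\subsection{Conditional Laws}
Let $k^-$ be the instant after $\bm q_k$ and $S_k$ are chosen but before the reads of round $k$. Let $k^+$ be the instant just after these reads, and let $0^+$ be the start. At a given instant $k^\pm$, we use the following notation.
\begin{itemize}
\item $\cH$ is the $\sigma$-field of everything known to the algorithm.
\item $\bm P$ and $\bm Q$ project onto the spans of $\bm p_1,\dots,\bm p_k$ and $\bm q_1,\dots,\bm q_k$.
\item For $j\le k$, $\Omega_j$ is the set of $i$ for which $G_{j,i}$ has been received.
\item $\bm\Pi_j$ projects onto the span of $\bm p_1,\dots,\bm p_k$ and the coordinate vectors in $\Omega_j$.
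\end{itemize}
Thus $\bm\Pi_j$ is the coordinate projection onto $\Omega_j$ plus $\sum_{l\le k}\bm p_{jl}\bm p_{jl}^\T$. Here the $\bm p_{jl}$ are orthonormal or zero, and vanish on $\Omega_j$. They are obtained by Gram--Schmidt from the restrictions of $\bm p_1,\dots,\bm p_k$ to $\Omega_j^c$. Write $\tau(\bm\Pi)=\sigma^2+\|\bm\Pi^\perp\bm x\|^2/M$.

Suppose first that $\bm y$ is standard Gaussian and independent of $(\bm A,\bm x)$. By Gaussian conditioning, given $\cH$, the blocks $\bm Q^\perp\bm A\bm P^\perp$ and $\bm\Pi_j^\perp\bm G_j$ are independent isotropic Gaussians on their subspaces, and the rest of $\bm A$ is known. The true law is obtained by tilting with $\exp(-\|\bm y-\bm A\bm x\|^2/2\sigma^2)$, up to a function of $\bm y$. This factor splits over the blocks. Integrating them out gives the likelihood $L$ of $\bm x$ given $\cH$:
\begin{equation}\label{eq:lik}
-2\log L(\bm x)=(M-k)\log\tau(\bm P)+\frac{\|\bm Q^\perp(\bm y-\bm A\bm P\bm x)\|^2}{\tau(\bm P)}
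+\sum_{j\le k}\Big[\log\tau(\bm\Pi_j)+\frac{(\bm q_j^\T(\bm y-\bm A\bm\Pi_j\bm x))^2}{\tau(\bm\Pi_j)}\Big].
\end{equation}
Put $\hat\alpha_j=\bm q_j^\T(\bm y-\bm A\bm\Pi_j\bm x)/(\sqrt M\,\tau(\bm\Pi_j))$. Given $(\bm x,\cH)$, Gaussian regression yields three facts.
\begin{enumerate}[(G1)]
\item The vectors $\bm\Pi_j^\perp\bm G_j$ are independent Gaussians, with mean $\hat\alpha_j\bm\Pi_j^\perp\bm x$ and covariance $\bm\Pi_j^\perp-\bm\Pi_j^\perp\bm x\bm x^\T\bm\Pi_j^\perp/(M\tau(\bm\Pi_j))$.
\item The variable $\alpha_j$ has mean $\hat\alpha_j$ and variance at most $1/(\sigma^2M)$.
\item The vector $\bm Q^\perp\bm n$ is Gaussian with covariance $(\sigma^2-\sigma^4/\tau(\bm P))\bm Q^\perp$.
\end{enumerate}
By (G3), $\|\bm Q^\perp\bm n\|^2/M\ge\sigma^2-\sigma^4/\tau(\bm P)-o_P(1)$. Since $\|\bm n\|^2/M\to\sigma^2$, we obtain
\begin{equation}\label{eq:snr}
\sum_{j\le k}\alpha_j^2=\frac{\|\bm Q\bm n\|^2}{\sigma^4M}\le\Gamma\big(\|\bm P^\perp\bm x\|^2/N\big)+o_P(1).
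\end{equation}

Now consider the instant $k^-$. On $\Omega_j^c$, the square root of the covariance in (G1) differs from the identity by a matrix of rank at most $k+1$ and norm at most one. Together with (G2), this gives, on an enlarged probability space,
\begin{equation}\label{eq:fresh}
\bm G_j=\alpha_j\bm x+\sum_{l}c_{jl}\sqrt N\bm p_{jl}+\bm\zeta_j+\bm e_j\qquad\text{on }\Omega_j^c .
\end{equation}
Here the $\bm\zeta_j$ are independent standard Gaussian vectors, independent of $(\bm x,\cH)$. Moreover, $\|\bm e_j\|=O_P(1)$ and $c_{jl}=\bm p_{jl}^\T(\bm G_j-\hat\alpha_j\bm x)/\sqrt N=O_P(1)$.

\subsection{The Record of a Typical Entry}
Give each entry $i$ a \emph{record}, initially empty. In round $k$, append the following in order.
\begin{enumerate}[Step 1:]
\item The $i$th entries of $\sqrt N\bm p_k$ and of the vectors $\sqrt N\bm p_{jl}$ of the instant $k^-$. These are known at $(k-1)^+$.
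\item The indicators of $i\in S_k$ and $i\in\Omega_j$, and the $i$th entries of $\sqrt N\bm p_{jl}$, all for the instant $k^+$. These are known at $k^-$.
\item The newly received values $G_{j,i}$, with zeros for the other $j\le k$.
\end{enumerate}
At the end, append $\hat x_i$, which is known at $K^+$.

Let $\mu_N$ be the empirical law of $x_i$ together with the complete record. Its second moment is $O_P(1)$. So are the finitely many scalars $\alpha_j$, $c_{jl}$, $\bm p_l^\T\bm x/\sqrt N$ and $\|\bm P^\perp\bm x\|^2/N$ of all rounds.

Suppose that (b) fails. Choose a subsequence on which the probability in (b) is bounded below, and on which $\mu_N$ and these scalars converge jointly in distribution. Call the limiting random law $\mu$. Almost surely, it has the following two properties.
\begin{enumerate}[(P1)]
\item In Step 1, Step 2 and the final step, the appended variables $U$ are independent of $X$ given the preceding record $R$.
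\item In Step 3, each newly received value equals $\alpha_jX+\zeta_j$ plus a linear function of $R$. The $\zeta_j$ are IID standard Gaussian and independent of $(X,R)$.
\end{enumerate}
Property (P2) follows from \eqref{eq:fresh} and the law of large numbers given $(\bm x,\cH)$.

To prove (P1), condition on $\cH$ at the instant at which $U$ was stated to be known. At that instant, \eqref{eq:lik} depends on $\bm x$ only through the averages
\[
\bm t(\bm x)=\frac1N\sum_i(1,R_i)\otimes(x_i,x_i^2).
\]
With probability tending to one, the known quantities $\|\bm y\|/\sqrt N$, $\|\bm A\bm p_l\|$ and $\|\bm\Pi_j\bm A^\T\bm q_j\|$ are bounded by a constant. We work on this event, and write $C_1,C_2,\dots$ for constants independent of $N$ and $\epsilon$. Then $N^{-1}\sum_i\|R_i\|^2\le C_1$. Since $\tau\ge\sigma^2$ and $|x_i|\le\kappa$, \eqref{eq:lik} also gives
\[
|\log L(\bm x)-\log L(\bm x')|\le C_2N\|\bm t(\bm x)-\bm t(\bm x')\|.
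\]

Partition the range of $R$ into finitely many cells of diameter at most $\epsilon$ that cover the ball of radius $1/\epsilon$, and one remaining cell. Choose the boundaries to be almost surely $\mu$-null. Permuting the $x_i$ within cells changes $\bm t$ by at most $C_3\epsilon$; for the remaining cell, this follows from the second moment bound. The prior is invariant under these permutations. Hence the posterior is at most $e^{C_4\epsilon N}$ times its average over them.

Let $\chi_1,\chi_2$ be continuous functions bounded by one. Let $\bar\chi_{1,i}$ be the average of $\chi_1(x_{i'})$ over the entries $i'$ in the cell of $i$. Consider
\[
J=\frac1N\sum_i\chi_2(R_i,U_i)\big(\chi_1(x_i)-\bar\chi_{1,i}\big).
\]
Under uniform permutations within cells, $J$ has mean zero, and a transposition changes it by at most $4/N$. Azuma's inequality gives $\Pr(|J|>u)\le2e^{-u^2N/32}$ under the averaged posterior. Therefore $|J|\le C_5\sqrt\epsilon$ with probability tending to one under the true posterior. Passing to the limit,
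\[
\big|\E_\mu\big[\chi_2(R,U)\big(\chi_1(X)-\E_\mu[\chi_1(X)\mid\text{cell of }R]\big)\big]\big|\le C_5\sqrt\epsilon\quad\text{almost surely}.
\]
As $\epsilon\to0$ along a sequence, the conditional expectation converges in $L^1(\mu)$ to $\E_\mu[\chi_1(X)\mid R]$. A countable determining family of pairs $\chi_1,\chi_2$ now gives (P1).

\subsection{The Limiting Schedule}
The number of reads divided by $N$ and the MSE are weakly continuous functions of $\mu_N$. So with positive probability, their limits are at most $C$ and $D$. Fix such a realization of $\mu$ and of the scalars, for which (P1), (P2) and the limit of \eqref{eq:snr} hold. Put $\gamma_k=\sum_{j\le k}\alpha_j^2$.

By (P1), everything appended outside Step 3 can be generated from the preceding record and fresh uniform variables, which we place in $\omega$. By (P2), a visit in round $k$ reveals $\alpha_jX+\zeta_j$ for those $j\le k$ not yet revealed. Each index $j$ is revealed at most once, so the $\zeta_j$ may be drawn in advance. We realize
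\[
\alpha_jX+\zeta_j=\big(Y(\gamma_j)-Y(\gamma_{j-1})\big)/\alpha_j
\]
when $\alpha_j\ne0$, and generate $\zeta_j$ from $\omega$ otherwise. This is a schedule in the sense of Definition \ref{def:sch}. Its cost is at most $C$. The output is $\cF_{\ell_K}$-measurable, so $D_K\le D$.

In round $k$, the $i$th entry of $\bm P\bm x$ is a linear function of the record after Step 1, with coefficients $\bm p_l^\T\bm x/\sqrt N$. That record is $\cF_{\ell_{k-1}}$-measurable. By lower semicontinuity of second moments under weak convergence, the limit of $\|\bm P^\perp\bm x\|^2/N$ is at least $D_{k-1}$. Now \eqref{eq:snr} gives $\gamma_k\le\Gamma(D_{k-1})$. The schedule is admissible, which contradicts $C<C(D)$.

\section{Proof of Lemma \ref{lem:win}}\label{app:win}
For $\beta\ge0$, the ratio $F_\beta(h)/h$ increases strictly from $0$ to $\infty$. The integrand in \eqref{eq:budget} is at most $\varphi_\beta(\lambda\kappa^4)/\lambda$. So the left side of \eqref{eq:budget} decreases strictly and continuously from $\infty$ to $0$ in $\lambda$. This determines $\lambda$, and
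\begin{equation}\label{eq:dual}
c=\E\varphi_\beta(\lambda V^2)-\lambda .
\end{equation}
Let $V_-$ and $V_+$ be the minimum and maximum of $V_s$ over $|s-\gamma^\circ|\le\theta$. Both tend to $V$ almost surely as $\theta\to0$.

Parametrize the window by the time $t=\int_{s_0}^\gamma ds/g(s)\in[0,T]$. Since $d\log g/dt=g'$, we have, for $0\le u\le t$,
\begin{equation}\label{eq:age}
F'_{\beta-\theta}(u)\le\frac{\gamma(t)-\gamma(t-u)}{g(\gamma(t))}\le F'_{\beta+\theta}(u).
\end{equation}

\subsection{Proof of (a)}
Let $u(t)$ be the time since the last visit strictly before $t$, with $u(t)=t$ if the window contains no such visit. By \eqref{eq:stale} and \eqref{eq:age},
\[
\E[V_-^2F'_{\beta-\theta}(u(t))]\le1,\qquad 0<t\le T.
\]
Suppose that the visits cut $[0,T]$ into $n+1$ pieces of positive lengths $h_0,\dots,h_n$. Integrating over $t$ gives $\E[V_-^2\sum_jF_{\beta-\theta}(h_j)]\le T$. On every path, the definition of $\varphi$ gives
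\[
n+1+\lambda V_-^2\sum_jF_{\beta-\theta}(h_j)\ge T\varphi_{\beta-\theta}(\lambda V_-^2).
\]
Therefore $\E n\ge T\big(\E\varphi_{\beta-\theta}(\lambda V_-^2)-\lambda\big)-1$.

Because $F_{\beta-\theta}(h)/h$ increases in $h$, on each path the infimum defining $\varphi_{\beta-\theta}(\lambda V_-^2)$ may be restricted to a fixed compact interval for small $\theta$. Hence it converges to $\varphi_\beta(\lambda V^2)$. Bounded convergence and \eqref{eq:dual} prove (a).

\subsection{Proof of (b)}
Let $\bar h(v)=\min\{h_\beta(\lambda'v^2),h_{\max}\}$. Take $\lambda'>\lambda$ close to $\lambda$ and $h_{\max}$ large, so that
\begin{equation}\label{eq:slack}
\E[1/\bar h(V)]<c+\epsilon,\qquad \E\big[V^2F_\beta(\bar h(V))/\bar h(V)\big]<1 .
\end{equation}
The function $\bar h$ is continuous, bounded, and bounded away from zero on $(0,\kappa^2]$.

Place rounds at the times $\Delta,2\Delta,\dots,T$, where $\Delta=T/\lceil T/\theta\rceil\le\theta$. After the full round at $s_0$, the entry computes $p=\lceil\bar h(V_{s_0})/\Delta\rceil$ and draws a uniform residue modulo $p$. It is visited in the rounds with that residue, and in the last round. The extra cost is at most $T\,\E[1/\bar h(V_{s_0})]+1$.

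Just before any round, the time since the last visit is at most $I\Delta$, where $I$ is uniform on $\{1,\dots,p\}$ given the path $Y$. By \eqref{eq:age}, the left side of \eqref{eq:stale} at this round, divided by $g$, is at most
\[
\E\Big[V_+^2\,\frac1p\sum_{i=1}^pF'_{\beta+\theta}(i\Delta)\Big].
\]
As $\theta\to0$, this tends to the second expectation in \eqref{eq:slack}, and $\E[1/\bar h(V_{s_0})]$ tends to the first. Both limits are uniform in $s_0$ and $\Delta$, by bounded convergence. For small $\theta$, the extension is therefore admissible and has the stated cost.

For oblivious schedules, $\ell_{k-1}$ is independent of $Y$. So $V_s^2$ can be replaced by $\E V_s^2$ in \eqref{eq:stale}, and both proofs apply to this deterministic process.

\section{Proof of Theorem \ref{th:thr}}\label{app:thr}
Let $\mathcal M\subset(0,\bar\gamma)$ be the compact set of maximizers of $\Theta$. At $\delta=\delta_c$, both $g$ and $g'$ vanish on $\mathcal M$. By monotone convergence, the integrals in \eqref{eq:thr} diverge as $\delta\downarrow\delta_c$. Outside any neighborhood of $\mathcal M$, the function $g$ is bounded below on $(0,\bar\gamma]$, uniformly in $\delta\ge\delta_c$. That region contributes $O(1)$ to the integrals and, by \eqref{eq:easy}, can be crossed at cost $O(1)$.

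\subsection{Proof of \eqref{eq:thr}}
Apply Lemma \ref{lem:win} with $\gamma^\circ\in\mathcal M$ and $\beta=0$. Here $F_0(h)=h^2/2$, so
\[
h=\frac{2}{V\,\E V},\qquad c=\frac{(\E V)^2}{2}.
\]
In the oblivious case, $c=\E V^2/2$.

Fix $\epsilon>0$. By compactness, a neighborhood of $\mathcal M$ is a finite union of non-overlapping windows, independent of $\delta$, with the following properties for $\delta$ near $\delta_c$. Lemma \ref{lem:win} applies to each window with some $\gamma^\circ\in\mathcal M$. On that window, $|g'|\le\epsilon$, and $(\E V_\gamma)^2$ and $\E V_\gamma^2$ are within $\epsilon$ of their values at $\gamma^\circ$. Reaching $D$ requires $\gamma_K\ge\bar\gamma$, and a full round at $\bar\gamma$ suffices. Summing parts (a) and (b) over the windows, and then letting $\epsilon\to0$, proves the formulas for $C$ and $C_{\rm obl}$.

For AMP, $\psi(\gamma_{k+1})=m(\gamma_k)$. So for $\gamma\in[\gamma_k,\gamma_{k+1}]$,
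\[
g(\gamma)=[\psi(\gamma)-\psi(\gamma_{k+1})]+[m(\gamma_k)-m(\gamma)]\ge c_0(\gamma_{k+1}-\gamma_k),
\]
where $c_0>0$ is a lower bound for $|\psi'|$ and $|m'|$ on $(0,\sigma^{-2}]$. Hence every step contributes $O(1)$ to $\int|m'|/g$.

If a step lies in a window, then $g=(1+O(\epsilon))g(\gamma_{k+1})$ along it. Since $m(\gamma_k)-m(\gamma_{k+1})=g(\gamma_{k+1})$, such a step contributes $1+O(\epsilon)$. Every other step, except the last one, either crosses an endpoint of a window or lowers $m$ by an amount bounded below. There are $O(1)$ such steps. Since $|m'|=\E V_\gamma^2$, this proves the formula for $C_{\rm AMP}$.

\subsection{Proof of \eqref{eq:ratio}}
For $\gamma\in\mathcal M$, the equations $g=g'=0$ read $\E V_\gamma=\delta_c(1-\sigma^2\gamma)/\gamma$ and $\E V_\gamma^2=\delta_c/\gamma^2$. So the ratio of the two integrands in \eqref{eq:thr}, including the factor $1/2$, is
\[
\frac{(\E V_\gamma)^2}{2\,\E V_\gamma^2}=\frac{\delta_c}2(1-\sigma^2\gamma)^2\le\frac{\gamma m(\gamma)}2\le\frac12\int_0^\gamma m(s)\,ds=I(X;Y(\gamma)).
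\]
The last equality is the I-MMSE formula \cite{GSV}. Both integrals concentrate on $\mathcal M$, which gives \eqref{eq:ratio} and the two upper bounds.

\begin{thebibliography}{99}
\bibitem{DMM} D. L. Donoho, A. Maleki, and A. Montanari, ``Message-passing algorithms for compressed sensing,'' \emph{Proc. Natl. Acad. Sci.}, 2009.
\bibitem{BM} M. Bayati and A. Montanari, ``The dynamics of message passing on dense graphs, with applications to compressed sensing,'' \emph{IEEE Trans. Inf. Theory}, 2011.
\bibitem{CMW} M. Celentano, A. Montanari, and Y. Wu, ``The estimation error of general first order methods,'' in \emph{Proc. COLT}, 2020.
\bibitem{MW} A. Montanari and Y. Wu, ``Statistically optimal first order algorithms: A proof via orthogonalization,'' arXiv:2201.05101.
\bibitem{MAMP} L. Liu, S. Huang, and B. M. Kurkoski, ``Memory AMP,'' \emph{IEEE Trans. Inf. Theory}, 2022.
\bibitem{Tak} K. Takeuchi, ``On the convergence of orthogonal/vector AMP: Long-memory message-passing strategy,'' arXiv:2111.05522.
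\bibitem{SS} L. Liu, S. Huang, and B. M. Kurkoski, ``Sufficient statistic memory approximate message passing,'' in \emph{Proc. IEEE ISIT}, 2022, arXiv:2206.11674.
\bibitem{Swept} A. Manoel, F. Krzakala, E. W. Tramel, and L. Zdeborov\'a, ``Sparse estimation with the swept approximated message-passing algorithm,'' arXiv:1406.4311.
\bibitem{CO} B. \c{C}akmak and M. Opper, ``Exact solution to the random sequential dynamics of a message passing algorithm,'' arXiv:2101.01571.
\bibitem{CLO} B. \c{C}akmak, Y. M. Lu, and M. Opper, ``Analysis of random sequential message passing algorithms for approximate inference,'' arXiv:2202.08198.
\bibitem{OpAMP} R. Rossetti, B. Nazer, and G. Reeves, ``Linear operator approximate message passing (OpAMP),'' arXiv:2405.08225.
\bibitem{SLG} E. Sharon, S. Litsyn, and J. Goldberger, ``Efficient serial message-passing schedules for LDPC decoding,'' \emph{IEEE Trans. Inf. Theory}, 2007.
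\bibitem{RBP} G. Elidan, I. McGraw, and D. Koller, ``Residual belief propagation: Informed scheduling for asynchronous message passing,'' in \emph{Proc. UAI}, 2006.
\bibitem{Bol} E. Bolthausen, ``An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model,'' \emph{Commun. Math. Phys.}, 2014.
\bibitem{Austin} T. Austin, ``The structure of low-complexity Gibbs measures on product spaces,'' \emph{Ann. Probab.}, 2019.
\bibitem{Fuk} M. Fukasawa, ``Efficient discretization of stochastic integrals,'' \emph{Finance Stoch.}, 2014.
\bibitem{JM} A. Javanmard and A. Montanari, ``State evolution for general approximate message passing algorithms, with applications to spatial coupling,'' \emph{Inf. Inference}, 2013.
\bibitem{LS} R. S. Liptser and A. N. Shiryaev, \emph{Statistics of Random Processes I}, 2nd ed. Springer, 2001.
\bibitem{GSV} D. Guo, S. Shamai, and S. Verd\'u, ``Mutual information and minimum mean-square error in Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, 2005.
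\end{thebibliography}

\end{document}
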